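# Peak stresses in linear elasticity: shape derivative and Clarke subgradient at the critical regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann and Sturm computed the shape derivative and the Clarke subgradient of the maximal von Mises stress, assuming that the state is differentiable in $C^1$ with respect to the shape. We prove their formulas without this assumption, in every dimension and for anisotropic materials. Boundary and deformations need only be of Besov class $B^1_{\infty,1}$, with Dini continuous gradients where surface loads act. This is sharp: for a generic deformation of class $C^{1,\varrho}$ with a non-Dini modulus $\varrho$, or of class $C^1\cap B^1_{\infty,q}$ with $q>1$, the peak stress is infinite. For isotropic materials we also show that the multiplier of a stationary shape gives no mass to subsets of the free boundary of dimension less than one.

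## 1 Introduction

Cracks and plastic zones usually start where the stress is largest. The natural design criterion for a loaded part is therefore the maximum of an equivalent stress. This quantity is not smooth, and it involves point values of the gradient of the displacement, which the energy does not control.

Most work on stress-based shape optimisation replaces the maximum by an integral norm; see [1, 23] and, recently, [9]. Maximum norms of the state itself were treated in [15, 24]. For the torsion problem, [4] proves that the maximal stress is continuous among convex domains. The closest work is that of Baumann and Sturm [3]. They derive a Danskin formula for the shape derivative of the maximal von Mises stress and identify its Clarke subgradient in a Hilbert space of $C^1$ vector fields. Both results rest on their Assumption A, which postulates that the transported states and their difference quotients converge in $C^1$ when the deformation tends to zero in $C^1$.

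Statements of this kind are known for smoother shapes. Bittner [5] obtains material derivatives in Hölder spaces for elasticity with disjoint clamped and loaded boundary parts. Layer potentials depend analytically on $C^{1,\alpha}$ deformations [8]. On a fixed domain, gradients of solutions are continuous under Dini-type conditions on the coefficients [17, 11], including for scalar conormal problems in $C^{1,\mathrm{Dini}}$ domains [12]. Pointwise differentiability for the scalar Neumann problem beyond the Dini condition is studied in [19]. The space $\dot B^1_{\infty,1}$ appears in Nguyen's analysis of the scalar Dirichlet–Neumann operator for small graphs [22].

In this paper we determine how much regularity the results of [3] require.

1. They hold without Assumption A if the boundary and the deformations are of class $B^1_{\infty,1}$, and of class $C^{1,\mathrm{Dini}}$ on the loaded boundary (Theorems 3.3 and 5.1). If the loaded boundary is kept fixed, this covers every translation invariant Hilbert space of $C^1$ fields (Lemma 4.1). We take the loads in $W^{1,p}$ and $W^{2,p}$ with $p>d$, whereas [3] combines $p=2$ with Assumption A.
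2. They fail in $C^{1,\varrho}$ for every non-Dini modulus and in $C^1\cap B^1_{\infty,q}$ for every $q>1$, as soon as one point of the free boundary is stressed (Theorem 6.2). In particular, Assumption A is then false in the $C^1$ topology.
3. If an isotropic body is stationary and its peaks lie on the free boundary, then they form a set of dimension at least one (Theorem 6.4). On analytic arcs in the plane this gives a version of Neuber's hypothesis [21] that optimal contours are uniformly stressed. For equal-strength holes see [6, 2].

### Problem description

Let $d\ge2$, let $\mathsf D\subset\mathbf R^d$ be open and bounded, and let $\Omega\subset\mathsf D$ be a connected Lipschitz domain. The body is clamped on a closed set $\Gamma\subset\partial\Omega$ of positive surface measure. As in [3], we fix an open set $\omega\supset\Gamma$ and observe the stress on $K:=\overline{\Omega\setminus\omega}\ne\emptyset$.

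Let $A,B$ be self-adjoint linear maps on the symmetric matrices, with $A$ positive definite. They act on a general matrix through its symmetric part. Given $f\in W^{1,p}(\mathbf R^d)^d$ and $g\in W^{2,p}(\mathbf R^d)^d$ with $d<p<\infty$, the state $u=u_\Omega\in H^1_\Gamma(\Omega)^d$ solves
$$\int_\Omega A\partial u:\partial\varphi\,dx=\int_\Omega f\cdot\varphi\,dx+\int_{\partial\Omega}g\cdot\varphi\,dS\quad\text{for all }\varphi\in H^1_\Gamma(\Omega)^d .$$
Here $H^1_\Gamma$ consists of the $H^1$ functions vanishing on $\Gamma$. With $\sigma_M^2(u):=B\partial u:\partial u$ and constants $V,\alpha>0$, $\delta\ge0$, the cost is
$$J(\Omega):=(|\Omega|-V)^2+\alpha\max\Big\{\max_K\sigma_M^2(u_\Omega)-\delta,\,0\Big\}.$$
We set $J=\infty$ if $\sigma_M^2$ is not essentially bounded above on $K$. For a vector field $Y$ we write $F_Y:=\mathrm{Id}+Y$, $\Omega_Y:=F_Y(\Omega)$ and $G(Y):=J(\Omega_Y)$.

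Let $(\Delta_k)_{k\ge0}$ be a radial Littlewood–Paley decomposition. The norm of $h$ in $B^1_{\infty,q}$ is the $\ell^q$ norm of $(2^k\|\Delta_kh\|_\infty)_k$. For a compact set $S$, let $\mathrm{Dini}(S)$ be the Banach algebra of functions whose modulus of continuity $\varrho$ satisfies $\int_0^1\varrho(r)\,dr/r<\infty$. Locally $C^{1,\mathrm{Dini}}\subsetneq B^1_{\infty,1}\subset C^1$.

Fix a compact set $\Sigma\subset\partial\Omega$ containing a relative neighbourhood of $\partial\Omega\cap\operatorname{supp}g$. The choice $\Sigma=\partial\Omega$ is allowed. Throughout we assume:

**(R)** Near each point of $K\cap\partial\Omega$, after a rigid motion, $\Omega=\{x_d>h(x')\}$ with $h\in B^1_{\infty,1}(\mathbf R^{d-1})$. If the point lies in $\Sigma$, then $\nabla h$ is Dini continuous.

For a compact set $Q\subset\mathsf D\setminus\bar\omega$, the Banach space of deformations is
$$\mathcal X:=\{X\in B^1_{\infty,1}(\mathbf R^d)^d\mid \operatorname{supp}X\subset Q,\ \partial X|_\Sigma\in\mathrm{Dini}(\Sigma)\}.$$
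The last condition is void if $\Sigma\cap Q=\emptyset$.

**Structure of the paper.** Section 2 proves differentiability of the state in a norm that controls the stress pointwise. Section 3 contains the shape derivative, Section 4 the admissible Hilbert spaces, and Section 5 the Clarke subgradient. Section 6 studies small notches and deduces the results on sharpness and on stationary shapes.

## 2 Shape sensitivity analysis and material derivative

Fix $\zeta\in C_c^\infty(\mathsf D\setminus\bar\omega)$ with $\zeta=1$ near $Q$, and put $Q':=\operatorname{supp}\zeta$. Let $Y\in C^1(\mathbf R^d)^d$ be supported in $Q'$, with $\|Y\|_{C^1}<\rho_0\le1/2$. For matrices $L$ with $\det L>0$ define the tensor $\mathsf a(L)$ by
$$\mathsf a(L)M:N:=\det L\;A(ML^{-1}):(NL^{-1}).$$
The transported state $u^Y:=u_{\Omega_Y}\circ F_Y$ satisfies
$$\int_\Omega a_Y\partial u^Y:\partial\varphi\,dx=\int_\Omega f_Y\cdot\varphi\,dx+\int_{\partial\Omega}g_Y\cdot\varphi\,dS,\tag{2.1}$$
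where $a_Y:=\mathsf a(\partial F_Y)$, $f_Y:=\det(\partial F_Y)f\circ F_Y$ and $g_Y:=|\operatorname{cof}(\partial F_Y)n|\,g\circ F_Y$. By Korn's inequality we may choose $\rho_0$ so that these forms are uniformly coercive on $H^1_\Gamma(\Omega)^d$.

It is classical that $Y\mapsto u^Y$ is differentiable from $C^1$ to $H^1$; the Neumann series in the proof of Theorem 2.5 shows this too. As in [3], the derivative $\dot u=\dot u(X)\in H^1_\Gamma(\Omega)^d$ at $Y=0$ solves
$$\begin{aligned}\int_\Omega A\partial\dot u:\partial\varphi={}&\int_\Omega A(\partial u\,\partial X):\partial\varphi+A\partial u:(\partial\varphi\,\partial X)-\operatorname{div}X\,A\partial u:\partial\varphi\\&+\int_\Omega(f\operatorname{div}X+\partial fX)\cdot\varphi+\int_{\partial\Omega}\big((\operatorname{div}X-\partial Xn\cdot n)g+\partial gX\big)\cdot\varphi .\end{aligned}\tag{2.2}$$

We cannot work directly with $\partial X\in B^0_{\infty,1}$, because this space is not an algebra. Instead we modify $X$ away from the boundary so that its gradient has Dini mean oscillation.

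Write $T_W$ for the mean of $T$ over $W$, and $\operatorname{osc}(T;W)^2:=|W|^{-1}\int_W|T-T_W|^2$. For $W\subset W'$,
$$\operatorname{osc}(T;W)+|T_W-T_{W'}|\le2(|W'|/|W|)^{1/2}\operatorname{osc}(T;W').\tag{2.3}$$
Let $U$ be $\Omega$, $\mathbf R^d$ or $\mathbb H:=\{x_d>0\}$, and put $U_r(x):=U\cap B_r(x)$. The space $\mathcal D(U)$ is defined by the norm
$$\|T\|_{\mathcal D(U)}:=\|T\|_\infty+\int_0^1\mu_T(r)\frac{dr}r,\qquad\mu_T(r):=\sup_{x\in\bar U}\operatorname{osc}(T;U_r(x)).$$
We say that $T$ is *of class $\mathcal D$ near a point* if the integral converges at $0$ when $x$ is restricted to a neighbourhood of that point. We use the following elementary facts.

- By (2.3), the integral can be compared with sums of $\mu_T$ along geometric sequences. Hence the means of $T$ converge uniformly, and $T$ is uniformly continuous.
- Also by (2.3), the class is invariant under bi-Lipschitz changes of variables.
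- Since $\mu_{ST}\le\|S\|_\infty\mu_T+\|T\|_\infty\mu_S$, the space $\mathcal D(U)$ is a Banach algebra. It contains the bounded Dini continuous functions, and with $T$ it contains $1/T$ if $\inf|T|>0$.

The next construction is in the spirit of the regularising diffeomorphisms used for water waves [16].

**Lemma 2.1.** Let $S$ be $\partial\Omega$ or $\partial\mathbb H$. There is a linear map $E_S:B^1_{\infty,1}(\mathbf R^d)\to C^1(\mathbf R^d)$ such that $E_SX=X$ and $\partial E_SX=\partial X$ on $S$, and
$$\|E_SX\|_\infty+\|\partial E_SX\|_{\mathcal D(\mathbf R^d)}\le C\|X\|_{B^1_{\infty,1}}.$$

*Proof.* Choose smooth functions $\chi_k$ with $|\partial^j\chi_k|\le C_j2^{jk}$ that equal $1$ within distance $2^{-k}$ of $S$ and vanish beyond distance $3\cdot2^{-k}$. Set
$$E_SX:=\sum_k\chi_k\Delta_kX,\qquad T_k:=\partial(\chi_k\Delta_kX),\qquad b_k:=2^k\|\Delta_kX\|_\infty .$$
Bernstein's inequality gives $|T_k|\le Cb_k$ and $|\partial T_k|\le C2^kb_k$. Thus the series converges in $C^1$ and has the stated values on $S$. For $2^{-k}\le r\le1$, the support of $T_k$ meets any ball of radius $r$ in a set of measure at most $C2^{-k}r^{d-1}$. Therefore
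$$\mu_{T_k}(r)\le Cb_k\min\{2^kr,(2^kr)^{-1/2}\},$$
and so $\|T_k\|_{\mathcal D}\le Cb_k$. Summing over $k$ finishes the proof. ∎

**Lemma 2.2.** Let $h\in B^1_{\infty,1}(\mathbf R^{d-1})$. There is a bi-Lipschitz $C^1$ diffeomorphism $\Phi$ of $\mathbf R^d$ with $\det\partial\Phi>0$ and $\partial\Phi\in\mathcal D(\mathbf R^d)$, such that $\Phi(\mathbb H)=\{x_d>h(x')\}$ and $\Phi(y',0)=(y',h(y'))$.

*Proof.* Write $h=h_0+h_1$ with $h_0=\sum_{k\le k_0}\Delta_kh$, and regard $h_1$ as a function on $\mathbf R^d$. For large $k_0$, Lemma 2.1 gives $|\partial E_{\partial\mathbb H}h_1|\le1/2$. Take $\Phi(y):=(y',\,y_d+h_0(y')+E_{\partial\mathbb H}h_1(y))$. ∎

We use these maps as charts at boundary points, and translations as charts at interior points. In a chart, $a_Y$ becomes $\mathsf a(\partial(F_Y\circ\Phi))$. By Korn's inequality in a half-space and a linear change of variables, there is $\kappa>0$ such that every value $\bar a$ of this field satisfies
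$$\int_{\mathbb H}\bar a\,\partial\varphi:\partial\varphi\ge\kappa\int_{\mathbb H}|\partial\varphi|^2\quad\text{for all }\varphi\in H^1(\mathbb H)^d\text{ with bounded support}.\tag{2.4}$$

The following Campanato iteration is of the type used in [11, 12]. What matters here is that the gradient ends up in the same algebra as the data.

**Lemma 2.3.** Let $a\in\mathcal D(\mathbb H)$ be a tensor field whose values satisfy (2.4). There are $\theta\in(0,1)$ and $R_0,C>0$ with the following property. Let $x\in\overline{\mathbb H}$ and $R\le R_0$, and let $v\in H^1(\mathbb H_R(x))^d$ and $T\in L^2$ satisfy
$$\int(a\partial v-T):\partial\varphi=0\quad\text{for all }\varphi\in H^1(\mathbb H)^d\text{ vanishing outside }B_R(x).$$
Put $W_k:=\mathbb H_{\theta^kR}(x)$, $t_k:=\operatorname{osc}(T;W_k)$ and $N:=\big((|\partial v|^2)_{W_0}\big)^{1/2}+\sum_kt_k$. Then
$$|(\partial v)_{W_k}|\le CN,\tag{2.5}$$
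$$\operatorname{osc}(\partial v;W_k)\le2^{-k}N+C\sum_{j<k}2^{j-k}\big(t_j+N\mu_a(\theta^jR)\big).\tag{2.6}$$
In particular, if $T$ is of class $\mathcal D$ near $x$, then so is $\partial v$.

*Proof.* First let $z$ solve the equation in $\mathbb H_r(x)$ with a constant tensor $\bar a$ satisfying (2.4) and a constant datum. We claim that
$$\sup_{\mathbb H_{r/2}(x)}|\partial^2z|\le Cr^{-1}\operatorname{osc}(\partial z;\mathbb H_r(x)).\tag{2.7}$$
By covering, it suffices to treat interior balls and balls centred on $\partial\mathbb H$. Subtracting an affine map changes only the constant datum, so we may assume that $\partial z$ has mean zero. Tangential difference quotients of $z$ solve the equation with zero datum. Caccioppoli's inequality, which follows from (2.4), then bounds all tangential derivatives of $\partial z$ in $L^2$ on smaller balls. Condition (2.4) also implies the Legendre–Hadamard condition. We can therefore solve $\operatorname{div}(\bar a\partial z)=0$ for $\partial_d^2z$ and bound the remaining derivatives. Sobolev's embedding gives (2.7).

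Now put $e_k:=\operatorname{osc}(\partial v;W_k)$, $m_k:=|(\partial v)_{W_k}|$, $\bar a:=a(x)$ and $\tilde T:=T+(\bar a-a)\partial v$. Splitting $\partial v$ into its mean and the remainder yields
$$\operatorname{osc}(\tilde T;W_k)\le t_k+\mu_a(\theta^kR)m_k+\epsilon e_k,$$
where $\epsilon$ is the modulus of continuity of $a$ at $R_0$. By the Lax–Milgram lemma there is $w\in H^1(\mathbb H)^d$, vanishing outside $W_k$, that solves the equation in $W_k$ with tensor $\bar a$ and datum $\tilde T-\tilde T_{W_k}$. It satisfies $(|\partial w|^2)_{W_k}\le\kappa^{-2}\operatorname{osc}(\tilde T;W_k)^2$. Applying (2.7) to $z=v-w$, we obtain for $\theta\le1/2$
$$e_{k+1}\le C\theta e_k+C\theta^{-d/2}\operatorname{osc}(\tilde T;W_k).$$
Choose first $\theta$ and then $R_0\le\theta$ small. Together with (2.3) this gives
$$e_{k+1}\le\tfrac12e_k+C\big(t_k+\mu_a(\theta^kR)m_k\big),\qquad m_{k+1}\le m_k+C_1e_k.$$
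Hence $y_k:=m_k+2C_1e_k$ satisfies $y_{k+1}\le(1+C\mu_a(\theta^kR))y_k+Ct_k$. Since $\sum_k\mu_a(\theta^kR)\le C\|a\|_{\mathcal D}$, we get $y_k\le CN$, which proves (2.5). Iterating the inequality for $e_k$ proves (2.6).

For the last assertion, halve $R$, take the supremum of (2.6) over nearby centres, and sum over $k$. ∎

The condition in (R) holds on a relatively open subset of $\partial\Omega$. We can thus fix $\eta\in C_c^\infty(\mathbf R^d\setminus\Gamma)$ with $\eta=1$ near $K$ such that it holds on $\partial\Omega\cap\operatorname{supp}\eta$. Define the Banach spaces
$$\mathcal V:=\{v\in H^1_\Gamma(\Omega)^d\mid\eta\,\partial v\in\mathcal D(\Omega)\},$$
$$\mathcal F:=\mathcal D(\Omega)^{d\times d}\times L^p(\Omega)^d\times\{\gamma\in\mathrm{Dini}(\partial\Omega)^d\mid\gamma=0\text{ outside }\Sigma\},$$
$$\mathcal Y:=\{Y\in C^1(\mathbf R^d)^d\mid\operatorname{supp}Y\subset Q',\ \partial Y\in\mathcal D(\mathbf R^d),\ \partial Y|_\Sigma\in\mathrm{Dini}(\Sigma)\},$$
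and the open set $\mathcal U:=\{Y\in\mathcal Y\mid\|Y\|_{C^1}<\rho_0\}$.

**Lemma 2.4.** Let $Y\in\mathcal U$. For $(T,\psi,\gamma)\in\mathcal F$, let $v=\mathsf R_Y(T,\psi,\gamma)\in H^1_\Gamma(\Omega)^d$ solve
$$\int_\Omega a_Y\partial v:\partial\varphi=\int_\Omega T:\partial\varphi+\psi\cdot\varphi+\int_{\partial\Omega}\gamma\cdot\varphi\quad\text{for all }\varphi\in H^1_\Gamma(\Omega)^d.$$
Then $\mathsf R_Y:\mathcal F\to\mathcal V$ is bounded.

*Proof.* The operator is bounded into $H^1$. By the closed graph theorem and compactness, it suffices to show that $\partial v$ is of class $\mathcal D$ near each point of $\bar\Omega\cap\operatorname{supp}\eta$.

Pass to a chart. The transformed volume force lies in $L^p$. Locally it is the divergence of the gradient of a Newtonian potential, and this gradient is Hölder continuous. Integration by parts therefore replaces the volume force by Hölder continuous contributions to $T$ and $\gamma$.

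The transformed surface force is $\sqrt{1+|\nabla h|^2}\,\gamma\circ\Phi$. It vanishes near points outside $\Sigma$, and it is Dini continuous near points of $\Sigma$ by (R). Any Dini continuous surface force $\tilde\gamma$ can be absorbed into $T$, since
$$\int_{\partial\mathbb H}\tilde\gamma\cdot\varphi\,dS=-\int_{\mathbb H}\tilde\gamma(y')\cdot\partial_d\varphi\,dy .$$
Lemma 2.3 now applies. As $\partial\Phi\in\mathcal D$, its conclusion transfers back to $\Omega$. ∎

We can now prove the main result of this section. It contains Assumption A of [3], with $\mathcal Y$ in place of $C^1$.

**Theorem 2.5.** If $\rho_0$ is small enough, the map $\mathcal U\ni Y\mapsto u^Y\in\mathcal V$ is continuously Fréchet differentiable.

*Proof.* The map $Y\mapsto a_Y\in\mathcal D(\Omega)$ is analytic, since it is built from products and inverses in a Banach algebra. Next,
$$f\circ F_{Y+X}-f\circ F_Y=\int_0^1(\partial f\circ F_{Y+tX})X\,dt,$$
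and $Y\mapsto\partial f\circ F_Y\in L^p$ is continuous, by density of smooth functions. Thus $Y\mapsto f_Y\in L^p$ is $C^1$. As $\partial g\in C^{0,1-d/p}$, interpolation shows that $Y\mapsto\partial g\circ F_Y$ is continuous into $C^{0,\beta}$ for $0<\beta<1-d/p$. By the same identity, $Y\mapsto g\circ F_Y\in C^{0,\beta}$ is $C^1$.

Choose $\chi\in C_c^\infty(\mathbf R^d\setminus\bar\omega)$ equal to $1$ near $\partial\Omega\cap Q'\cap\operatorname{supp}g$ and such that $\Sigma':=\partial\Omega\cap\operatorname{supp}\chi\subset\Sigma$. For small $\rho_0$ we have $g_Y=g+\chi(g_Y-g)$ on $\partial\Omega$. By (R), $n\in\mathrm{Dini}(\Sigma')$. So $|\operatorname{cof}(\partial F_Y)n|$ is the square root of a positive element of $\mathrm{Dini}(\Sigma')$ and depends analytically on $Y$. Consequently $Y\mapsto(0,f_Y,g_Y)\in\mathcal F$ is $C^1$.

Fix $Y_0\in\mathcal U$. The difference $a_{Y_0}-a_Y$ vanishes outside $Q'$, and $\eta=1$ on $Q'\cap\bar\Omega\subset K$. By Lemma 2.4,
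$$\mathsf L_Yv:=\mathsf R_{Y_0}\big((a_{Y_0}-a_Y)\partial v,0,0\big)$$
defines a bounded operator on $\mathcal V$. It is analytic in $Y$, and $\mathsf L_{Y_0}=0$. For $Y$ near $Y_0$, uniqueness in (2.1) gives
$$u^Y=(I-\mathsf L_Y)^{-1}\mathsf R_{Y_0}(0,f_Y,g_Y),$$
which is a $C^1$ function of $Y$. ∎

## 3 Shape derivative

For $Y\in\mathcal U$ put
$$P(Y):=\partial u^Y(\partial F_Y)^{-1}=(\partial u_{\Omega_Y})\circ F_Y,\qquad S(Y):=BP(Y):P(Y).$$
By Theorem 2.5, $S:\mathcal U\to C(K)$ is $C^1$. For $X\in\mathcal Y$, the value of $DS(0)X$ at $x$ is
$$\ell_x(X):=2B\partial u(x):\big(\partial\dot u(X)-\partial u\,\partial X\big)(x).\tag{3.1}$$

The function $\Psi(s):=\max\{\max_Ks-\delta,0\}$ is convex and Lipschitz on $C(K)$. It equals the maximum of $\int(s-\delta)\,dm$ over all measures $m\ge0$ with $m(K)\le1$, and $\partial\Psi(s)$ is the set of maximisers. These measures are carried by $\{s=\max s\}$. Their mass is $1$ if $\max s>\delta$, arbitrary in $[0,1]$ if $\max s=\delta$, and $0$ otherwise.

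By Lemma 2.1, $EX:=\zeta E_{\partial\Omega}X$ defines a bounded operator $E:\mathcal X\to\mathcal Y$, with $EX=X$ and $\partial EX=\partial X$ on $\partial\Omega$. Fix $\rho>0$ such that $\|Y\|_{\mathcal X}<\rho$ implies $\|Y\|_{C^1}<\rho_0$ and $EY\in\mathcal U$.

**Lemma 3.1.** If $\|Y\|_{\mathcal X}<\rho$, then $\Omega_Y=\Omega_{EY}$ and
$$G(Y)=G_{\rm vol}(Y)+\alpha\Psi(S(EY)),\qquad G_{\rm vol}(Y):=\Big(\int_\Omega\det\partial F_Y\,dx-V\Big)^2.\tag{3.2}$$

*Proof.* For $0\le t\le1$, the homeomorphisms $F_Y^{-1}\circ F_{(1-t)Y+tEY}$ fix $\partial\Omega$ pointwise. The path traced by a point of $\Omega$ thus never meets $\partial\Omega$, so $\Omega_{EY}\subset\Omega_Y$. The reverse inclusion follows by symmetry. Since $F_{EY}$ fixes $\omega$, it maps $K$ onto $\overline{\Omega_Y\setminus\omega}$, which gives (3.2). ∎

Let $K^*\subset K$ be the set where $\sigma_M^2(u)$ attains its maximum. On this set the operator $E$ drops out of the derivative.

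**Lemma 3.2.** For every $X\in\mathcal X$, the field $\partial\dot u(X)$ is continuous on $K$, and $\ell_x(X)=\ell_x(EX)$ for all $x\in K^*$.

*Proof.* The field $Z:=X-EX$ and its gradient vanish on $\partial\Omega$. As in Lemma 3.1, $\Omega_{tZ}=\Omega$ for small $t$. Hence $u^{tZ}=u\circ F_{tZ}$ and $\dot u(Z)=\partial u\,Z$.

The force $f$ is Hölder continuous, and $\partial u$ is bounded near $K$. Interior Schauder estimates therefore give $u\in C^2(\Omega)^d$ and $|\partial^2u|\le C/\operatorname{dist}(\cdot,\partial\Omega)$ on $\Omega\cap Q'$. Since $|Z|=o(\operatorname{dist}(\cdot,\partial\Omega))$, the field $\partial\dot u(Z)=\partial^2u\,Z+\partial u\,\partial Z$ extends continuously by zero to $\partial\Omega$.

It follows that $\ell_x(Z)=0$ on $K\cap\partial\Omega$, and $\ell_x(Z)=\nabla\sigma_M^2(u)(x)\cdot Z(x)$ in $\Omega$. A point $x\in K^*$ with $Z(x)\ne0$ lies in the open set $\Omega\setminus\bar\omega\subset K$, so the gradient vanishes there. ∎

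**Theorem 3.3.** The function $G$ is locally Lipschitz and directionally differentiable on $\{\|Y\|_{\mathcal X}<\rho\}$. For $X\in\mathcal X$,
$$G'(Y;X)=\max_{m\in\mathcal M(Y)}L_{Y,m}(X),$$
where $\mathcal M(Y):=\partial\Psi(S(EY))$ and
$$L_{Y,m}(X):=DG_{\rm vol}(Y)X+\alpha\int_KDS(EY)EX\,dm .$$
In particular, with $\ell_x$ given by (3.1) and (2.2), the shape derivative is
$$DJ(\Omega)(X)=2(|\Omega|-V)\int_\Omega\operatorname{div}X\,dx+\alpha\begin{cases}\max_{x\in K^*}\ell_x(X)&\text{if }\max_K\sigma_M^2(u)>\delta,\\ \max\{\max_{x\in K^*}\ell_x(X),0\}&\text{if }\max_K\sigma_M^2(u)=\delta,\\ 0&\text{if }\max_K\sigma_M^2(u)<\delta.\end{cases}$$

*Proof.* The maps $G_{\rm vol}$ and $S\circ E$ are $C^1$, and $\Psi$ is Lipschitz. By (3.2), $G$ is locally Lipschitz, and
$$\Psi(S(EY+tEX))=\Psi\big(S(EY)+t\,DS(EY)EX\big)+o(t).$$
The directional derivative of a continuous convex function is the support function of its subdifferential. This proves the first formula. The second follows from the description of $\partial\Psi$ and Lemma 3.2. ∎

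## 4 Hilbert space setting

Let $\mathcal H$ be a Hilbert space continuously embedded in $\mathcal X$. Denote by $\nabla J_{\rm vol}$ and $\nabla J^x_\sigma$ the Riesz representatives of $DG_{\rm vol}(0)$ and of $\ell_x$, $x\in K^*$. Following [3], let $\mathcal L$ be the closed convex hull of

- the vectors $\nabla J_{\rm vol}+\alpha\nabla J_\sigma^x$, $x\in K^*$, if $\max_K\sigma_M^2(u)\ge\delta$, and
- the vector $\nabla J_{\rm vol}$, if $\max_K\sigma_M^2(u)\le\delta$.

By Theorem 3.3,
$$DJ(\Omega)(X)=\max_{L\in\mathcal L}\langle L,X\rangle_{\mathcal H}\quad\text{for all }X\in\mathcal H.\tag{4.1}$$
For example, $\mathcal H$ may consist of the $H^s$ fields supported in $Q$, for any $s>1+d/2$. The Besov endpoint allows a more general choice.

**Lemma 4.1.** Let $\mathcal H_0\subset C^1(\mathbf R^d)^d$ be a Hilbert space with continuous point evaluations, on which translations act as isometries. Then $\mathcal H_0$ embeds continuously in $B^1_{\infty,1}(\mathbf R^d)^d$.

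*Proof.* Complexify $\mathcal H_0$ and put $U_xX:=X(\cdot+x)$. This unitary group is weakly continuous, because the representatives of point evaluations span a dense subspace. By Stone's theorem, $U_x=\int e^{ix\cdot\xi}\,d\mathsf P(\xi)$ for a spectral measure $\mathsf P$.

Let $k\in\mathcal H_0$ represent $X\mapsto X_l(0)$, so that $X_l(x)=\langle U_xX,k\rangle$. Every $X$ is $C^1$, so the quotients $(U_{-te_j}k-k)/t$, $0<t\le1$, are weakly bounded and hence bounded. Fatou's lemma gives $\int|\xi|^2\,d\langle\mathsf Pk,k\rangle<\infty$. By the Cauchy–Schwarz inequality, the measure $\nu:=\langle\mathsf PX,k\rangle$ satisfies $\int(1+|\xi|)\,d|\nu|\le C\|X\|_{\mathcal H_0}$. As $X_l(x)=\int e^{ix\cdot\xi}d\nu$, we conclude that
$$\sum_j2^j\|\Delta_jX_l\|_\infty\le C\int(1+|\xi|)\,d|\nu|\le C\|X\|_{\mathcal H_0}.\qquad∎$$

Thus, if $\Sigma\cap Q=\emptyset$, the space $\mathcal H=\{X\in\mathcal H_0\mid\operatorname{supp}X\subset Q\}$ is admissible for every such $\mathcal H_0$. Translation invariance cannot be dropped; see Corollary 6.3.

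## 5 Clarke subgradient

For a locally Lipschitz function $G$ on a Banach space, let
$$G^\circ(Y;X):=\limsup_{Y'\to Y,\ t\searrow0}\frac{G(Y'+tX)-G(Y')}t .$$
The Clarke subgradient $\partial^\circ G(Y)$ is the set of continuous linear functionals below $G^\circ(Y;\cdot)$. The function is *regular* at $Y$ if $G'(Y;\cdot)$ exists and equals $G^\circ(Y;\cdot)$.

We use the following case of [7, Theorem 2.3.10]. If $\Theta$ is a $C^1$ map between Banach spaces and $\phi$ is convex and Lipschitz, then $\phi\circ\Theta$ is regular and $\partial^\circ(\phi\circ\Theta)(Y)=\partial\phi(\Theta(Y))\circ D\Theta(Y)$.

**Theorem 5.1.** Let $\mathcal X'$ be a Banach space continuously embedded in $\mathcal X$. The restriction of $G$ to $\mathcal X'$ is regular at every $Y\in\mathcal X'$ with $\|Y\|_{\mathcal X}<\rho$, and
$$\partial^\circ G(Y)=\{L_{Y,m}|_{\mathcal X'}\mid m\in\mathcal M(Y)\}.$$
If $\mathcal X'=\mathcal H$ is a Hilbert space, then $\partial^\circ G(0)=\mathcal L$.

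*Proof.* By (3.2), the chain rule applies with $\Theta=(G_{\rm vol},S\circ E)$ and $\phi(t,s)=t+\alpha\Psi(s)$. This gives regularity and the formula. In the Hilbert case, regularity and (4.1) show that the closed convex sets $\partial^\circ G(0)$ and $\mathcal L$ have the same support function. Hence they coincide. ∎

## 6 Sharpness and stationary shapes

We call
$$\Gamma^F:=(\partial\Omega\cap\operatorname{int}Q)\setminus(\Sigma\cup\operatorname{supp}f)$$
the *free boundary*. In Sections 6.2 and 6.3 we assume:

**(B)** $B$ is positive semidefinite, and $BP:P>0$ whenever the matrix $AP$ is nonzero and singular.

This holds for the tensor of [3] with $d\le3$, which is positive definite. It also holds for the classical von Mises stress, where $BP:P$ is a positive multiple of $|\operatorname{dev}AP|^2$.

### 6.1 Small notches

Let $x_0\in\Gamma^F$ and $Y\in\mathcal U$, and suppose that $f$ and $g$ vanish near $F_Y(x_0)$. Let $n$ be the outer unit normal of $\Omega_Y$ at this point, and put
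$$M:=\partial F_Y(x_0),\qquad P_0:=P(Y)(x_0),\qquad\sigma:=AP_0,\qquad\mathbb H':=\{z\cdot n<0\}.$$
The stress is continuous and the boundary is traction free, so $\sigma n=0$. The map $b\mapsto A(b\otimes n)n$ is positive definite. Hence there is a unique decomposition
$$BP_0=\tau+A(b\otimes n),\qquad\tau n=0 .$$

For $\xi\in n^\perp\setminus\{0\}$ and $t\in\mathbf C^d$, the system $\operatorname{div}A\partial w=0$ in $\mathbb H'$ has exactly one decaying solution $e^{i\xi\cdot z}w_0(z\cdot n)$ with traction $e^{i\xi\cdot z}t$. Write $w_0(0)=\mathsf N(\xi)t$. The matrix $\mathsf N(\xi)$ is Hermitian and positive definite. It is smooth and homogeneous of degree $-1$ in $\xi$, and $\mathsf N(-\xi)=\overline{\mathsf N(\xi)}$. These standard facts follow from Korn's inequality and the Lax–Milgram lemma on the half-line. Define the Fourier multiplier $c(D)$ on $n^\perp$ by
$$c(\xi):=-2\,\tau\xi\cdot\mathsf N(\xi)\sigma\xi+2i\,b\cdot\sigma\xi .\tag{6.1}$$
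It describes the first-order effect of surface undulations on the stress; compare Gao [14].

**Lemma 6.1.** Let $Z\in C_c^\infty(\mathbf R^d)^d$, and put
$$h:=Z\cdot n|_{n^\perp},\qquad Z_r(x):=rZ(M(x-x_0)/r),\qquad s_r:=DS(Y)Z_r .$$

(i) For small $r$ we have $\|Z_r\|_{\mathcal Y}\le C(Z,M)$ and $|s_r(x)|\le C(1+|x-x_0|/r)^{-d/2}$ on $K$.

(ii) If $r\to0$, $x_r\in K$ and $M(x_r-x_0)/r\to z\in n^\perp$, then $s_r(x_r)\to c(D)h(z)$.

*Proof.* ad (i): For small $r$, the field $Z_r$ is supported in $Q$ and vanishes near $\Sigma$. Moreover $\mu_{\partial Z_r}(t)\le C\min\{t/r,(r/t)^{d/2}\}$. This bounds $\|Z_r\|_{\mathcal Y}$. By Theorem 2.5, the derivative $\dot u_r$ of $u^Y$ in direction $Z_r$ is bounded in $\mathcal V$. Therefore
$$s_r=2BP(Y):\big[(\partial\dot u_r-P(Y)\partial Z_r)(\partial F_Y)^{-1}\big]\tag{6.2}$$
is uniformly bounded.

The loads do not contribute when we differentiate (2.1), so
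$$\int_\Omega(a_Y\partial\dot u_r-T_r):\partial\varphi=0,\qquad T_r:=-\mathsf a'(\partial F_Y)[\partial Z_r]\,\partial u^Y .$$
The datum $T_r$ is uniformly bounded and supported in $B_{Cr}(x_0)$. Hence $\|\partial\dot u_r\|_{L^2}\le Cr^{d/2}$. If $|x-x_0|/r$ is large, we apply (2.5) with zero datum, in one of finitely many charts and with a radius comparable to $|x-x_0|$. This gives $|\partial\dot u_r(x)|\le C(r/|x-x_0|)^{d/2}$, and (i) follows.

ad (ii): Let $\Phi$ be a chart with $\Phi(0)=x_0$, and put $w_r(y):=r^{-1}(\dot u_r(\Phi(ry))-\dot u_r(x_0))$. By the energy bound, a subsequence of $\partial w_r$ converges weakly on bounded sets to some $\partial w\in L^2(\mathbb H)$.

We show that the convergence is locally uniform on $\overline{\mathbb H}$. Apply Lemma 2.3 to $\dot u_r\circ\Phi$ with centre $ry$ and $R=r$. The datum is a product of $\partial Z_r\circ\Phi$ with a fixed field $T_*$ of class $\mathcal D$. Thus $t_j\le C(\theta^j+\mu_{T_*}(\theta^jr))$ and $N\le C$. Summing (2.6) over $k\ge l$ and using (2.3), we find
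$$|\partial w_r(y)-(\partial w_r)_{\mathbb H_{\theta^l}(y)}|\le\epsilon_l+C\int_0^{r/\theta}(\mu_{T_*}+\mu_a)(t)\frac{dt}t,$$
where $\epsilon_l\to0$ independently of $r$ and $y$. For fixed $l$, the means converge locally uniformly in $y$. Hence so does $\partial w_r$.

Now pass to the limit in the equation and use the variable $z=M\partial\Phi(0)y$. For $\varphi\in C_c^\infty(\mathbf R^d)^d$ we obtain the constant coefficient version of (2.2):
$$\int_{\mathbb H'}A\partial w:\partial\varphi=\int_{\mathbb H'}A(P_0\partial Z):\partial\varphi+\sigma:(\partial\varphi\,\partial Z)-\operatorname{div}Z\;\sigma:\partial\varphi .$$
The last two terms add up to $\sigma_{ij}[\partial_j(Z_k\partial_k\varphi_i)-\partial_k(Z_k\partial_j\varphi_i)]$. Since $\sigma n=0$, the field $w':=w-P_0Z$ satisfies
$$\int_{\mathbb H'}A\partial w':\partial\varphi=-\int_{n^\perp}h\,\sigma:\partial\varphi=\int_{n^\perp}\sigma\nabla h\cdot\varphi .$$
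Gradients of test fields are dense among the $L^2$ gradients on $\mathbb H'$. By Korn's inequality, this equation determines $\partial w'$, so the whole family converges. A partial Fourier transform gives the boundary values $\widehat{w'}=i\mathsf N(\xi)\sigma\xi\,\hat h$, up to an additive constant in $w'$. By (6.2),
$$s_r(x_r)\to2BP_0:\partial w'(z)=2\tau:\partial w'(z)+2b\cdot\sigma\nabla h(z).$$
As $\tau n=0$, only tangential derivatives of $w'$ occur, and the right-hand side equals $c(D)h(z)$. ∎

### 6.2 Failure below the critical regularity

Suppose that $A\partial u(x_*)\ne0$ at some point $x_*\in\Gamma^F$. Let $O$ be an open ball around $x_*$ whose closure lies in $\operatorname{int}Q$ and misses $\Sigma$, $\operatorname{supp}f$ and $\operatorname{supp}g$. Let $\mathcal R$ be the closure of $C_c^\infty(O)^d$ in one of the following spaces, normed so that $\|\cdot\|_{\mathcal R}\ge\|\cdot\|_{C^1}$:

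(a) $C^{1,\varrho}$, where $\varrho$ is a concave modulus of continuity with $\int_0^1\varrho(r)\,dr/r=\infty$;

(b) $C^1\cap B^1_{\infty,q}$ with $1<q\le\infty$. For $q=\infty$ this is $C^1$.

**Theorem 6.2.** There is $\rho_1>0$ such that the fields $Y$ with
$$\operatorname*{ess\,sup}_{\Omega_Y\cap O}\sigma_M^2(u_{\Omega_Y})=\infty$$
form a dense $G_\delta$ subset of $\{Y\in\mathcal R\mid\|Y\|_{\mathcal R}<\rho_1\}$.

*Proof.* Note that $F_Y(O)=O$. The energy density $W(Y):=AP(Y):P(Y)$ is $S(Y)$ for the choice $B=A$, so Lemma 6.1 applies to it.

*Step 1: a stressed point persists.* Let $Y,\psi\in C_c^\infty(O)^d$ with $Y\in\mathcal U$, and put $v:=u_{\Omega_Y}$. Within $O$, the function $v$ is smooth in $\Omega_Y$ and $C^1$ up to the boundary. The divergence theorem for the field $(A\partial v:\partial v)\psi-2(A\partial v)\,\partial v\,\psi$ gives the Rellich identity
$$\int_{\partial\Omega_Y}(A\partial v:\partial v)\,\psi\cdot n\,dS=\int_{\Omega_Y}\operatorname{div}\psi\;A\partial v:\partial v-2A\partial v:(\partial v\,\partial\psi)\,dx .$$
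Fix $\psi$ such that the left-hand side is positive for $Y=0$. The right-hand side is continuous in $Y$ for the $C^1$ norm. So there is $\rho_1\le\rho_0$ such that $W(Y)\not\equiv0$ on $\partial\Omega\cap O$ whenever $\|Y\|_{C^1}<\rho_1$.

*Step 2: a local bound yields a point of small slope.* The map $Y\mapsto BP(Y):P(Y)\in L^1(\Omega)$ is continuous for the $C^1$ norm. The sets where the essential supremum is at most $j\in\mathbf N$ are therefore relatively closed. By Baire's theorem it suffices to show that they have empty interior.

Suppose that one of them contains a closed ball of radius $2\beta$ around some $Y_0\in C_c^\infty(O)^d$. Choose $x_0\in\partial\Omega\cap O$ with $W(Y_0)(x_0)>0$. Let
$$\mathcal W:=\{X\in\mathcal R\cap\mathcal Y\mid\partial X(x_0)=0\}$$
carry the sum of the two norms, and put $w(X):=W(Y_0+X)(x_0)$. The matrix $M$ and the normal $n$ are the same for all these fields $Y_0+X$. Since $\sigma n=0$, condition (B) gives $w(X)\le CS(Y_0+X)(x_0)$. Hence there is $\Lambda$ such that $w\le\Lambda\beta$ on the closed subset $\{\|X\|_{\mathcal R}\le2\beta\}$ of $\mathcal W$.

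Ekeland's principle [13] states the following. If $\Theta$ is continuous and bounded above on a complete metric space, then for any point $X_0$ and any $\epsilon>0$ there is $X_\epsilon$ with $\Theta(X_\epsilon)\ge\Theta(X_0)$ and $\Theta\le\Theta(X_\epsilon)+\epsilon\operatorname{dist}(\cdot,X_\epsilon)$.

Apply this on the above subset, with $\Theta=w-\Lambda\|\cdot\|_{\mathcal R}$ and $X_0=0$. The first property gives $w(X_\epsilon)\ge w(0)>0$ and $\|X_\epsilon\|_{\mathcal R}<\beta$. The second then gives
$$Dw(X_\epsilon)X\le(\Lambda+\epsilon)\|X\|_{\mathcal R}+\epsilon\|X\|_{\mathcal Y}\quad\text{for all }X\in\mathcal W.\tag{6.3}$$

*Step 3: every small scale can raise the stress.* For $B=A$, the symbol (6.1) is $c_\sigma(\xi)=-2\sigma\xi\cdot\mathsf N(\xi)\sigma\xi$. If $\sigma\ne0$, it is nonzero, real, even and homogeneous of degree one. It is thus not a polynomial, and its kernel is not supported at the origin. So there is $Z\in C_c^\infty(\mathbf R^d\setminus\{0\})^d$ with $c_\sigma(D)h(0)>0$.

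For fixed $Z$, this value is a quadratic form in $\sigma$. By compactness there are finitely many such fields and a constant $c_0>0$ such that, for every symmetric $\sigma$ with $\sigma n=0$, one of them satisfies $c_\sigma(D)h(0)\ge c_0|\sigma|^2$. Apply Lemma 6.1 at $Y_0+X_\epsilon$. For one of these fields we obtain $Z_r\in\mathcal W$ for small $r$, and
$$\lim_{r\to0}Dw(X_\epsilon)Z_r\ge c_1w(0),\qquad\|Z_r\|_{\mathcal Y}\le C_1,\tag{6.4}$$
with $c_1,C_1>0$ independent of $\epsilon$.

*Step 4: averaging over scales.* Fix a large $k_0$. We construct convex combinations $X=\sum_{k=k_0+1}^{k_0+l}\lambda_kZ_{2^{-k}}$ with $\|X\|_{\mathcal R}\to0$ as $l\to\infty$. The summands are supported in annuli with bounded overlap.

In case (a), take $\lambda_k$ proportional to $\varrho(2^{-k})$. By concavity,
$$|\partial Z_r(x)-\partial Z_r(y)|\le C\min\{1,|x-y|/r\}\le C\varrho(|x-y|)/\varrho(r).$$
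Hence $\|X\|_{\mathcal R}\le C\big/\sum_{k=k_0+1}^{k_0+l}\varrho(2^{-k})\to0$.

In case (b), take $\lambda_k=1/l$. Then $\|X\|_{C^1}\le C/l$. Since $2^j\|\Delta_jZ_{2^{-k}}\|_\infty\le C2^{-|j-k|}$, we also have $\|X\|_{B^1_{\infty,q}}\le Cl^{1/q-1}\to0$.

Insert $X$ into (6.3), use (6.4), and let first $l\to\infty$ and then $k_0\to\infty$. We obtain $c_1w(0)\le\epsilon C_1$, which is false for small $\epsilon$. ∎

**Corollary 6.3.** Assume (B), and that the stress does not vanish identically on $\Gamma^F$. Consider deformations supported in $Q$.

(i) For a concave modulus $\varrho$, the function $G$ is Lipschitz near $0$ in $C^{1,\varrho}$ if and only if $\varrho$ is Dini.

(ii) If $\Sigma\cap Q=\emptyset$, then $G$ is Lipschitz near $0$ in $C^1\cap B^1_{\infty,q}$ if and only if $q=1$.

(iii) Each space $\mathcal R$ contains a field $X$ with $J(\Omega_{tX})=\infty$ for all rational $t$ with $0<|t|\le1$. In particular, Assumption A of [3] fails, and so does (4.1) for the Hilbert space $\mathbf RX\subset C^1$.

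*Proof.* The positive statements follow from Theorem 3.3 and the negative ones from Theorem 6.2. For (iii), intersect the preimages of the dense $G_\delta$ set under the countably many maps $X\mapsto tX$. ∎

### 6.3 Stationary shapes

Let $\max_K\sigma_M^2(u)>\delta$. We call $\Omega$ *stationary* if there is a probability measure $m$ on $K^*$, called a multiplier, such that
$$2(|\Omega|-V)\int_\Omega\operatorname{div}X\,dx+\alpha\int_{K^*}\ell_x(X)\,dm(x)=0\quad\text{for all }X\in C_c^\infty(\operatorname{int}Q)^d.\tag{6.5}$$
By Theorem 5.1 and Lemma 3.2, this holds whenever $0\in\partial^\circ G(0)$ in a space $\mathcal X'$ containing these fields. In particular it holds at local minimisers. We analyse (6.5) by blowing up $m$, a standard approach to measures under differential constraints; see for instance [10].

**Theorem 6.4.** Let $A$ and $B$ be isotropic, assume (B), and let $\Omega$ be stationary. Then every multiplier vanishes on all Borel subsets of $\Gamma^F$ of Hausdorff dimension less than one.

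*Proof.* Fix $0<s<1$. In this proof balls are closed. A measure gives no mass to a set of zero $s$-dimensional Hausdorff measure on which its upper $s$-density is finite [18, Theorem 6.9]. So it suffices to show that $\sup_rr^{-s}m(B_r(x_0))<\infty$ for $m$-almost every $x_0\in\Gamma^F$. By the density theorem [18, Corollary 2.14], we may assume that
$$m(B_r(x_0)\setminus\partial\Omega)=o\big(m(B_r(x_0))\big).\tag{6.6}$$
Suppose that the supremum is infinite. Then $x_0\in K^*$. We use Section 6.1 with $Y=0$, and note that $\sigma\ne0$.

*Step 1: the symbol does not vanish on a cone.* Put $\Pi:=I-n\otimes n$, and let $\varepsilon$ be the symmetric part of $P_0$. Split $\sigma=\sigma_1+\sigma_2$ into a trace-free part and a multiple of $\Pi$. By isotropy,
$$\Pi\varepsilon\Pi=a_1\sigma_1+a_2\sigma_2,\qquad\tau=b_1\sigma_1+b_2\sigma_2,$$
with constants depending only on $A$ and $B$. For $d=2$ the first terms are absent. For all traction-free strains we have
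$$A\varepsilon:\varepsilon=\sum_ia_i|\sigma_i|^2,\qquad B\varepsilon:\varepsilon=\tau:\varepsilon=\sum_ia_ib_i|\sigma_i|^2.$$
Hence $a_i,b_i>0$, and so $\tau:\sigma>0$. The matrices $\tau$ and $\sigma$ commute. They therefore have a common unit eigenvector $e\in n^\perp$ whose two eigenvalues have positive product. By (6.1), $\operatorname{Re}c(\pm e)<0$. Write $\xi=(\xi_1,\xi'')$ with $\xi_1=\xi\cdot e$. Then, for some $\kappa>0$,
$$c(\xi)\ne0\quad\text{if }\xi\ne0\text{ and }|\xi''|\le\kappa|\xi_1|.\tag{6.7}$$

*Step 2: blow-up.* Choose $r_j\ge1/j$ with
$$r_j^{-s}m(B_{r_j}(x_0))\ge\tfrac12\sup_{r\ge1/j}r^{-s}m(B_r(x_0)).$$
Then $r_j\to0$, and $m(B_{r_j}(x_0))\ge r_j^s$ for large $j$. Let $\nu_j$ be the image of $m/m(B_{r_j}(x_0))$ under $x\mapsto(x-x_0)/r_j$. It satisfies $\nu_j(B_1)=1$ and $\nu_j(B_R)\le2R^s$ for $R\ge1$. A subsequence converges vaguely to a measure $\nu$ with the same growth bound and $\nu(B_1)\ge1$. By (6.6) and the $C^1$ regularity of the boundary, $\nu$ is carried by $n^\perp$.

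Test (6.5) with $Z_{r_j}$ and divide by $m(B_{r_j}(x_0))$. The volume term is $O(r_j^{d-s})$. By Lemma 6.1(i), the region $|z|>R$ contributes at most $CR^{s-d/2}$, uniformly in $j$. On bounded sets we pass to the limit using Lemma 6.1(ii) and (6.6). This gives
$$\int c(D)h\,d\nu=0\tag{6.8}$$
for all $h\in C_c^\infty(n^\perp)$. The symbol $c$ is Lipschitz, so $(1+|z|)|c(D)h(z)|$ is bounded by a Schwartz seminorm of $h$. As $s<1$, (6.8) extends to all Schwartz functions. Dividing by $c$, we see that $\nu$ annihilates every Schwartz function whose Fourier transform is compactly supported in the set described in (6.7).

*Step 3: contradiction.* Choose nonnegative Schwartz functions $\psi_1$ on $\mathbf R$ and $\psi_2$ on $\mathbf R^{d-2}$ that are at least $1$ on the unit ball and whose Fourier transforms are supported in the unit ball. For $d=2$ take $\psi_2=1$. Let $\chi\in C_c^\infty(\mathbf R)$ equal $1$ on $[-1/\kappa,1/\kappa]$. For $R\ge1$ define $\psi_{1,R}$ by $\hat\psi_{1,R}(\xi_1)=\chi(R\xi_1)\hat\psi_1(\xi_1)$. By scaling,
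$$|\psi_{1,R}(z_1)|\le CR^{-1}(1+|z_1|/R)^{-2}.$$
By Step 2, $\nu$ annihilates $(\psi_1-\psi_{1,R})(z_1)\,\psi_2(z''/R)$. Therefore
$$1\le\int\psi_1(z_1)\psi_2(z''/R)\,d\nu=\int\psi_{1,R}(z_1)\psi_2(z''/R)\,d\nu\le\frac CR\int\frac{d\nu}{(1+|z|/R)^2}\le CR^{s-1}.$$
This is false for large $R$. ∎

**Corollary 6.5.** Under the assumptions of Theorem 6.4 the following hold.

(i) If $K^*\subset\Gamma^F$, then $K^*$ has Hausdorff dimension at least one.

(ii) Let $d=2$. On every open analytic arc of $\Gamma^F$ to which a multiplier gives positive mass, $\sigma_M^2(u)$ is constant and equal to its maximum.

*Proof.* ad (i): This follows from $m(K^*)=1$.

ad (ii): Solutions of the homogeneous traction problem are analytic up to analytic parts of the boundary [20]. So $\sigma_M^2(u)$ is analytic along the arc. By Theorem 6.4 it equals its maximum on an uncountable subset of the arc, and hence on the whole arc. ∎

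In the computations of [3] the maximiser was unique in every iteration. By (i), a shape whose only peak exceeds $\delta$ and lies on the free boundary is never stationary for the continuous problem.

## 7 Conclusion and outlook

The formulas of [3] for the shape derivative and the Clarke subgradient hold under explicit conditions on the boundary, the loads and the deformations. The regularity required of the deformations is optimal among moduli of continuity and, on the free boundary, in the Besov scale.

Corners and the junction with the clamped boundary are still excluded from $K$, and they would require weighted estimates. We have also not determined the optimal function space on a moving loaded boundary, where the surface element depends nonlinearly on the deformation.
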